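\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Detection of thin objects in noisy images\\ and moments of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study object detection on an $N\times N$ screen when the noise is only known to be conditionally centred, with a bounded conditional moment of order $p\in(1,2]$. The noise may be dependent, and its law may change from pixel to pixel. We prove that objects of dimension $s\in[1,2]$ are detectable at every noise level if and only if $sp\ge2$. When $sp\ge 2$, a linear-time algorithm detects every such object with at least $C\log N$ pixels, and its errors are exponentially small in the number of pixels. When $sp<2$, strong noise can hide connected objects with order $N^s$ pixels from every test. In particular, bounded variance suffices for all connected objects, and no lower moment does.
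\medskip

\noindent\emph{Keywords:} image analysis, signal detection, heavy tails, dependent noise, lower dimension, renormalization.
\end{abstract}

\section{Introduction}\label{S1}

In this paper we determine how thin an object can be if it has to be found, quickly and with exponential accuracy, in noise for which only a moment bound is known.

Our starting point is Theorem 1 of \citet{LW}. Their algorithm thresholds an $N\times N$ image and searches for a large black cluster in $O(N^2)$ steps. If the object contains a square of side $\varphi\gg\log N$, both error probabilities are at most $e^{-c\varphi}$. The noise has to be i.i.d., of known law, and weak enough for the two colours to fall on different sides of the percolation threshold. Cracks and nerve fibres, however, contain no large squares, and the noise need not be the same across the screen.

We remove these restrictions, keep the linear running time, and improve the accuracy. The noise is any martingale difference array with conditional $p$-th moments at most $\sigma^p$, where $\sigma$ is arbitrary. For $p=2$ our algorithm detects \emph{every connected object} with $k\ge C\log N$ pixels, with both errors at most $e^{-ck}$. For squares, this replaces $\varphi\gg\log N$ by $\varphi\ge C\sqrt{\log N}$ and $e^{-c\varphi}$ by $e^{-c\varphi^2}$. For general $p$ the same result holds for objects, connected or not, of dimension $s\ge2/p$.

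We also prove that the condition $s\ge 2/p$ is necessary, even for independent noise. The transition is abrupt. With two moments, order $\log N$ connected pixels are enough at any noise level. With $p<2$ moments and a high enough noise level, $N^{2/p-\epsilon}$ connected pixels are not enough. This is nearly the size at which the sum of all observations detects an arbitrary set.

Earlier results need more knowledge of the noise, or thicker objects. \citet{LWD} allow unknown symmetric i.i.d.\ noise of any level, but keep the square of side $\varphi\gg\log N$ and the rate $e^{-c\varphi}$. \citet{AG} analyse cluster tests within a known exponential family. Optimal scans for Gaussian noise are given by \citet{ADH} and \citet{ACD}, and rank scans for an unknown i.i.d.\ background by \citet{ACTW}. \citet{BKM} locate large rectangles under dependent noise with more than two moments. For i.i.d.\ noise of known law, planar paths with a known starting point are detectable at every noise level \citep{ACHZ,BP}. \citet{CZ} dispense with the starting point for paths that cross the screen, under Gaussian noise. We are not aware of earlier work that relates the dimension of an object to the number of moments needed to detect it.

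Several of our tools are borrowed. The quadratic statistic with a power-law kernel, and its use in a coarse-graining argument, come from \citet{Lac}; \citet{CZ} brought such statistics to detection. Our recursion over dyadic squares is the usual tree pruning, as in \citet{Don}. Hiding a shift of the mean in rare outliers goes back to \citet{BS}; see also \citet{DLLO}. Hierarchical random paths \citep{BPP} were used for lower bounds by \citet{ACHZ} and \citet{BP}. The main new tool is Lemma \ref{Lren}. It passes a representation of the signal by outliers from one spatial scale to the next, in a regime where the second moment method for a fixed noise law is not available.

Sections \ref{S2} and \ref{S3} describe the objects and the noise. Section \ref{S4} introduces the thresholding. The algorithm and the two theorems are stated in Section \ref{S5}, and the theorems are proved in Section \ref{S6}.

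\section{Basic framework}\label{S2}

The screen is $\Lambda=\{0,\dots,N-1\}^2$, where $N\ge2$. Distances are taken in the maximum norm, and a square of side $r$ consists of $r\times r$ pixels.
\smallskip

$\langle\textbf{A1}\rangle$\quad The true picture is a non-random array $I:\Lambda\to[0,\infty)$. It is \emph{empty} if $I\equiv0$. It \emph{contains the object} $K\subset\Lambda$ if $I_x\ge1$ for all $x\in K$.
\smallskip

\noindent Black-and-white pictures are a special case. For $x\in K$, let $K(x,R)$ be the set of pixels of $K$ within distance $R$ of $x$. The following is a discrete form of the lower dimension of \citet{Lar}.

\begin{definition}\label{Dthick}
Let $1\le s\le2$ and $0<\gamma\le1$. An object $K$ is \emph{$(s,\gamma)$-thick} if, for all $x\in K$ and all integers $1\le r\le R\le\diam K$, at least $\gamma(R/r)^s$ squares of side $r$ are needed to cover $K(x,R)$.
\end{definition}

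Taking $r=1$, we see that such an object satisfies
\begin{equation}\label{mass}
|K(x,R)|\ge\gamma R^s\qquad(x\in K,\ 1\le R\le\diam K).
\end{equation}

\begin{remark}\label{Rconn}
Every connected object is $(1,1)$-thick, even if pixels are allowed to touch only at corners. Indeed, $K(x,R)$ either equals $K$ or contains a path from $x$ to distance $R$. In both cases one of its coordinate projections has more than $R$ points. Every square is $(2,1)$-thick, since then $|K(x,R)|\ge R^2$. Thick objects can also be disconnected, like discrete Cantor dusts.
\end{remark}

\section{Statistical model}\label{S3}

We observe $Y_x=I_x+\varepsilon_x$ for $x\in\Lambda$. Fix $1<p\le2$ and $\sigma>0$, and put $\bar q=p/(p-1)$.
\smallskip

$\langle\textbf{A2}\rangle$\quad The array $\varepsilon$ is a \emph{$(p,\sigma)$-noise}. This means that for some non-random enumeration $x_1,x_2,\dots$ of the pixels, and all $t$, almost surely
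\[
\E(\varepsilon_{x_t}\mid\varepsilon_{x_1},\dots,\varepsilon_{x_{t-1}})=0,\qquad
\E(|\varepsilon_{x_t}|^p\mid\varepsilon_{x_1},\dots,\varepsilon_{x_{t-1}})\le\sigma^p .
\]

\noindent The enumeration and the law of $\varepsilon$ are unknown, and may depend on the picture. Any independent centred variables with $p$-th absolute moments at most $\sigma^p$ qualify. Outside $\Lambda$ we put $Y=I=\varepsilon=0$.

For a multilinear polynomial $f(z)=\sum_Xa_X\prod_{x\in X}z_x$, write
\[
[f]=\sum_X|a_X|^p(2\sigma^p)^{|X|}.
\]
If $f$ and $g$ involve disjoint sets of variables, then $fg$ is multilinear and $[fg]=[f][g]$. We use $\langle A2\rangle$ only through the following form of the inequality of \citet{vBE}.

\begin{lemma}\label{Lmom}
For every $(p,\sigma)$-noise and every multilinear $f$, we have $\E|f(\varepsilon)|^p\le[f]$.
\end{lemma}

\begin{proof}
The function $\psi(a)=|a|^{p-1}\operatorname{sgn}a$ satisfies $|\psi(a+t)-\psi(a)|\le2|t|^{p-1}$. Integration gives
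\[
|a+b|^p\le|a|^p+p\,\psi(a)\,b+2|b|^p .
\]
Write $f=f_0+z_xf_1$, where $z_x$ is the last variable of $f$ in the enumeration. Take $a=f_0(\varepsilon)$ and $b=\varepsilon_xf_1(\varepsilon)$. The middle term has conditional mean zero, so $\E|f|^p\le\E|f_0|^p+2\sigma^p\,\E|f_1|^p$. Since $[f]=[f_0]+2\sigma^p[f_1]$, induction on the number of variables finishes the proof.
\end{proof}

\section{Thresholding and trees of cells}\label{S4}

Under $\langle A2\rangle$ with large $\sigma$, a white pixel may exceed a given threshold more often than a black one. We therefore threshold groups of pixels. Fix $s$ and $\gamma$ with $sp\ge2$, and set
\[
\eta=\gamma/76,\qquad\rho=2^{-6/\eta},\qquad A=2^{13}\rho^{-25}.
\]

\begin{definition}
The \emph{resolution} is $L=2^\ell$, where $\ell\ge1$ is the least integer such that
\begin{equation}\label{res}
\gamma L^{s-2/p}\ge2A\sigma\qquad\text{or}\qquad\gamma(\gamma\ell-2)\ge3A^2\sigma^2\ell^{1/p}.
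\end{equation}
\end{definition}

Since $p>1$, the resolution is finite. It does not depend on $N$. For $\sigma\ge1$ and some $C=C(p,s,\gamma)$,
\begin{equation}\label{Lsize}
L\le C\sigma^{p/(sp-2)}\ \text{ if }sp>2,\qquad
\log L\le C\sigma^{2\bar q}\ \text{ if }sp=2 .
\end{equation}

Let $\bar\Lambda=\{0,\dots,\bar N-1\}^2$, where $\bar N<2N$ is the least power of two with $\bar N\ge N$. A \emph{cell} is a dyadic square of side $L$ in $\bar\Lambda$. For any dyadic square $Q$, let $Q^+$ and $Q^{++}$ be the concentric squares with three and five times its side. Let $Q_j(x)$ be the dyadic square of side $2^j$ containing $x$. Define the symmetric kernel
\[
w(x,y)=\one\{x\ne y\}\sum_{j=0}^{\ell-1}2^{-2j/p}\,\one\{y\in Q_j(x)^+\}.
\]
If $j$ is the first index with $y\in Q_j(x)^+$, then $w(x,y)\le2\cdot2^{-2j/p}$. At most $9\cdot4^j$ pixels $y$ have first index $j$. Hence
\begin{equation}\label{row}
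\sum_yw(x,y)^p\le36\ell\qquad\text{for all }x .
\end{equation}
To each cell $Q$ we attach two multilinear polynomials in the variables of $Q^{++}$, and we fix two thresholds:
\begin{align*}
S_Q(z)&=\sum_{x\in Q^{++}}z_x, & \theta_1&=A\sigma L^{2/p},\\
T_Q(z)&=\sum_{x\in Q^+}\sum_yw(x,y)z_xz_y, & \theta_2&=A^2\sigma^2L^{2/p}\ell^{1/p}.
\end{align*}

\begin{definition}
A cell $Q$ is \emph{marked} if $S_Q(Y)\ge\theta_1$ or $T_Q(Y)\ge\theta_2$.
\end{definition}

For the analysis, expand $T_Q(I+z)=T_Q(I)+T'_Q(z)+T_Q(z)$, where $T'_Q$ is linear, and put
\[
f_{Q,1}=S_Q/\theta_1,\qquad f_{Q,2}=T_Q/\theta_2,\qquad f_{Q,3}=\one\{S_Q(I)<2\theta_1\}\,T'_Q/\theta_2 .
\]
Call $Q$ \emph{disturbed} if $|f_{Q,i}(\varepsilon)|\ge1$ for some $i$.

\begin{lemma}\label{Ldist}
Under $\langle A1\rangle$ and $\langle A2\rangle$, any $t$ given cells are all disturbed with probability at most $\rho^t$.
\end{lemma}

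\begin{proof}
We have $[S_Q]=50\sigma^pL^2$. The coefficient of $z_xz_y$ in $T_Q$ is at most $2w(x,y)$, and it vanishes unless $x$ or $y$ lies in $Q^+$. By (\ref{row}),
\[
[T_Q]\le2^p\cdot9L^2\cdot36\ell\cdot(2\sigma^p)^2\le5184\,\sigma^{2p}L^2\ell .
\]
The coefficient of $z_y$ in $T'_Q$ lies between $0$ and $2\sum_{x\in Q^{++}}I_xw(x,y)$. Minkowski's inequality and (\ref{row}) give $[T'_Q]\le288\,\sigma^p\ell\,S_Q(I)^p$. Therefore
\[
\sum_{i=1}^3[f_{Q,i}]\le(50+5184+1152)/A\le\rho^{25}.
\]
Sorting the cells by their coordinates modulo $5$, we find at least $t/25$ of the given cells whose squares $Q^{++}$ are disjoint. Taking products over these cells and using Lemma \ref{Lmom}, we bound the probability by
\[
\E\prod_Q\sum_i|f_{Q,i}(\varepsilon)|^p\le\prod_Q\sum_i[f_{Q,i}]\le\rho^t.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lmark}
In an empty picture, every marked cell is disturbed. If the picture contains an $(s,\gamma)$-thick object $K$ with $\diam K\ge L$, then every undisturbed cell that meets $K$ is marked.
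\end{lemma}

\begin{proof}
The first claim holds because $Y=\varepsilon$. Let $Q$ be undisturbed and meet $K$. If $S_Q(I)\ge2\theta_1$, then $S_Q(Y)>\theta_1$.

Suppose that $S_Q(I)<2\theta_1$. By (\ref{mass}), $S_Q(I)\ge|K\cap Q^+|\ge\gamma L^s$. So the first inequality in (\ref{res}) fails, and the second one holds. Since $K(x,2^j)\subset Q_j(x)^+$ and $s\ge2/p$, another use of (\ref{mass}) gives
\[
T_Q(I)\ge\sum_{x\in K\cap Q^+}\sum_{j<\ell}2^{-2j/p}\bigl(|K(x,2^j)|-1\bigr)\ge\gamma L^{2/p}(\gamma\ell-2)\ge3\theta_2 .
\]
Hence $T_Q(Y)>T_Q(I)-2\theta_2\ge\theta_2$.
\end{proof}

Along a thin object, disturbed cells can break the marked cells into short clusters. We need a way of collecting marked cells that tolerates such gaps.

\begin{definition}
A \emph{tree} is a family of dyadic squares in $\bar\Lambda$, of side at least $L$, in which one member (the root) contains all the others, and every other member has its dyadic parent in the family. The \emph{score} of a tree $\mathcal T$ is the number of marked cells belonging to $\mathcal T$, minus $\eta|\mathcal T|$.
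\end{definition}

The largest score $V(Q)$ of a tree with root $Q$ satisfies
\begin{equation}\label{dp}
V(Q)=-\eta+
\begin{cases}
\one\{Q\text{ is marked}\}&\text{if $Q$ is a cell},\\
\sum_{Q'}\max\{V(Q'),0\}&\text{otherwise},
\end{cases}
\end{equation}
where $Q'$ runs over the four dyadic children of $Q$.

\section{Object detection}\label{S5}

Let $m(K)$ be the number of dyadic squares of side $L$ that meet $K$, so that $m(K)\ge|K|/L^2$. For a given number $m$, we test the hypothesis that the picture is empty against the following alternative.
\smallskip

$\langle\textbf{D}\rangle$\quad The picture contains an $(s,\gamma)$-thick object $K$ with $m(K)\ge m$.
\smallskip

\noindent The constants $\eta,L,\theta_1,\theta_2$ are computed in advance from $p,\sigma,s,\gamma$. If $L>\bar N$, there are no cells and the algorithm reports no object at once.
\medskip

\noindent\textbf{Algorithm 1 (Detection).}
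\begin{itemize}
\item Step 1. Compute $S_Q(Y)$ and $T_Q(Y)$ for all cells, and mark the cells.
\item Step 2. Compute all the values $V(Q)$ by (\ref{dp}), from the cells upwards.
\item Step 3. Report an object if and only if $V(Q)\ge m/4$ for some $Q$.
\end{itemize}

\begin{theorem}\label{T1}
Assume $\langle A1\rangle$ and $\langle A2\rangle$, with any $\sigma>0$. Let $sp\ge2$ and $m\ge4\log_2(2N)$. Then:
\begin{enumerate}
\item Algorithm 1 uses $O(N^2)$ arithmetic operations, with an absolute implied constant.
\item Under $\langle D\rangle$, it reports an object with probability at least $1-e^{-m(K)}$.
\item On an empty picture, it reports an object with probability at most $e^{-m}$.
\end{enumerate}
In particular, if $k\ge4L^2\log_2(2N)$ and $m=k/L^2$, then all $(s,\gamma)$-thick objects with at least $k$ pixels are detected with both error probabilities at most $e^{-k/L^2}$. For $p=2$ and $s=\gamma=1$ this covers all connected objects with at least $k$ pixels.
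\end{theorem}

\begin{remark}
Theorem 1 of \citet{LW} corresponds to $p=s=2$, $\gamma=1$ and $k=\varphi^2$. Their extension to a known noise law without moments is covered as well. For every law there is a level $\theta$ that white and black pixels reach with probabilities $p_0<p_1$. Then $(\one\{Y_x\ge\theta\}-p_0)/(p_1-p_0)$ is the black-and-white picture plus a $(2,1/(p_1-p_0))$-noise. No smallness condition is needed.
\end{remark}

\begin{remark}
If no bound on $\sigma$ is known and $k/\log N\to\infty$, one can run the algorithm with a bound $\sigma_N$ that tends slowly to infinity. The running time stays linear, and the error exponent loses a factor that grows as slowly as we wish.
\end{remark}

We turn to optimality. The \emph{risk} of a test for a class of objects is the sum of two terms: its worst probability of false detection, and its worst probability of missing a picture $I=\one_K$ with $K$ in the class. Here we take both worst cases only over $(p,\sigma)$-noises with \emph{independent} coordinates. A class is \emph{undetectable} if the infimum of the risk over all tests tends to $1$ as $N\to\infty$.

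\begin{theorem}\label{T2}
Let $1<p\le2$. Each of the following statements holds for all $\sigma\ge\sigma_0$, with positive constants $\sigma_0,\gamma,c$ that depend only on $p$, $s$ and $\lambda$.
\begin{enumerate}
\item Let $1\le s<2/p$. The class of connected $(s,\gamma)$-thick objects with at least $cN^s$ pixels is undetectable.
\item Let $2/p\le s<2$, $\lambda>0$ and $\lambda(sp-2)<p$. The class of connected $(s,\gamma)$-thick objects that cannot be covered by fewer than $4\log_2(2N)$ squares of side $\lfloor\sigma^\lambda\rfloor$ is undetectable.
\item For the class of squares of side $\varphi$, every test has risk at least $\frac12\exp(-\varphi^2/(c\sigma^{\bar q}))$. This class is undetectable if $\varphi^2\le c\sigma^{\bar q}\log N$.
\end{enumerate}
\end{theorem}

The first statement shows that the condition $sp\ge2$ in Theorem \ref{T1} is necessary. The exponent $2/p$ there cannot be increased: by Lemma \ref{Lmom} and Markov's inequality, $\sum_xY_x$ detects any set of $k\gg N^{2/p}$ pixels.

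The second statement shows that the exponent $p/(sp-2)$ in (\ref{Lsize}) is the smallest one valid for all $\gamma$. At $sp=2$ no power of $\sigma$ is valid for all $\gamma$. For squares we have $L^2\le C\sigma^{\bar q}$. So, by the third statement, both the size condition and the error exponent of Theorem \ref{T1} are then optimal for $\sigma\ge\sigma_0$, up to factors depending only on $p$.

\begin{remark}
We do not determine the exact growth of the best resolution at $sp=2$. For Gaussian noise and paths crossing the screen, \citet{CZ} need only $\log N\ge C\sigma^2$, whereas (\ref{Lsize}) involves $\sigma^4$. Our numerical constants are chosen for short proofs and are not meant for practical use.
\end{remark}

\section{Proofs}\label{S6}

\subsection{Proof of Theorem \ref{T1}}

\noindent\emph{Part I: complexity.} The screen $\bar\Lambda$ contains $O(N^2)$ dyadic squares $P$. All the sums $\Sigma(P)=\sum_{x\in P}Y_x$ and $\Sigma_2(P)=\sum_{x\in P}Y_x^2$ are found recursively in $O(N^2)$ operations. Each $\Sigma(P^+)$ is a sum of nine of them, and each $S_Q(Y)$ is a sum of $25$. Moreover,
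\[
T_Q(Y)=\sum_{j<\ell}2^{-2j/p}\sum_{P\subset Q^+\text{ of side }2^j}\bigl(\Sigma(P)\Sigma(P^+)-\Sigma_2(P)\bigr),
\]
and each $P$ occurs for at most nine cells $Q$. Steps 2 and 3 take a bounded number of operations per square.
\medskip

\noindent\emph{Part II: false detection.} There are at most $2N^2$ possible roots. A tree with a given root is determined by listing, in depth-first order, which children of each member are present. So there are at most $16^t$ such trees with $t$ members.

By Lemma \ref{Lmark}, a tree with $t$ members reaches the score $m/4$ only if at least $m/4+\eta t$ of its cells are disturbed. By Lemma \ref{Ldist}, this has probability at most $2^t\rho^{m/4+\eta t}$. Since $\rho^\eta=1/64$, the probability of false detection is at most
\[
2N^2\rho^{m/4}\sum_{t\ge1}(32/64)^t\le2^{m/2}\rho^{m/4}\le e^{-m}.
\]

\noindent\emph{Part III: true detection.} Since $m(K)\ge8$, we have $\diam K\ge L$. Let $\mathcal T$ be the tree of all dyadic squares in $\bar\Lambda$, of side at least $L$, that meet $K$. Let $n_j$ be the number of its members of side $2^j$.

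If $2^j>\diam K$, then $n_j\le4$. Let $L\le2^j\le\diam K$, and let $P\in\mathcal T$ have side $2^j$. By Definition \ref{Dthick} and $s\ge1$, the square $P^+$ contains at least $\gamma2^{j-\ell}$ cells that meet $K$. Each cell lies in at most nine such squares $P^+$, so $n_j\le9\cdot2^{\ell-j}m(K)/\gamma$. Summing over $j$,
\[
|\mathcal T|\le18\,m(K)/\gamma+4\log_2(2N)\le19\,m(K)/\gamma .
\]
Thus $\eta|\mathcal T|\le m(K)/4$. If fewer than half of the cells of $\mathcal T$ are disturbed, then by Lemma \ref{Lmark} the score of $\mathcal T$ is at least $m(K)/4\ge m/4$. By Lemma \ref{Ldist}, the opposite event has probability at most $2^{m(K)}\rho^{m(K)/2}\le e^{-m(K)}$. \qed

\subsection{Proof of Theorem \ref{T2}}

All laws below have countable support. We write $\|\mu\|=\sum_y|\mu(\{y\})|$ for a signed measure $\mu$. This norm is multiplicative under tensor products.

A law of the observations on a block of pixels is \emph{white} if it is a countable mixture of laws of $(p,\sigma)$-noises with independent coordinates. Countable mixtures of white laws are white, and so are their products over disjoint blocks. Let $W$ be white, and let $B$ be a mixture of laws of $\one_K+\varepsilon$, with $K$ in a given class and $\varepsilon$ an independent $(p,\sigma)$-noise. Then every test for this class has risk at least $1-\frac12\|B-W\|$. On pixels that a construction does not use, we put $Y=0$.

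Smallness of $\|B-W\|$ is too weak to serve as an induction hypothesis. We use the following stronger property.

\begin{definition}
Let $\delta>0$ and $q>1$. A law $B$ is \emph{$(\delta,q)$-hidden} if there are white laws $W,W_0,W_1,\dots$ such that
\[
B=W-\sum_{i\ge0}2^i(W_i-W),\qquad\|W_i-W\|\le\delta\,2^{-qi}.
\]
\end{definition}

We first hide a single black pixel.

\begin{lemma}\label{Lpix}
Let $1<q<\bar q$. There is $c_0=c_0(p,q)>0$ such that, if $M:=c_0\sigma^{\bar q}\ge8$, some $(4/M,q)$-hidden law $B$ on one pixel is the law of $1+\varepsilon$ for a $(p,\sigma)$-noise $\varepsilon$. Moreover, $\int(dB/dW)^2\,dW\le1+2/M$.
\end{lemma}

\begin{proof}
Put $M_i=M2^{(q-1)i}$ for $i\ge0$. Let $W$ give mass $2^{-i}/M_i$ to each of the points $\pm M_i$. Put the remaining mass, which is at least $1/2$, at $0$. Let $e_i$ be the signed measure with mass $1/M_i$ at $M_i$ and $-1/M_i$ at $0$. Its first moment is $1$. Define
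\[
W_i=W+2^{-i}(e_{i+1}-e_i),\qquad B=W+e_0 .
\]
These are probability laws. The laws $W$ and $W_i$ have mean $0$, and $B$ has mean $1$. Since $(q-1)(p-1)<1$, we have $\sum_i2^{-i}M_i^{p-1}\le CM^{p-1}$. So all their central absolute moments of order $p$ are at most $C'M^{p-1}$, and this is at most $\sigma^p$ if $c_0$ is small.

Clearly $\|W_i-W\|\le(4/M)2^{-qi}$. The series $\sum2^i(W_i-W)$ telescopes to $-e_0$, because $\|e_i\|\to0$. Finally, $\int(dB/dW)^2dW\le1+1/M+2/M^2\le 1+2/M$.
\end{proof}

The next lemma is the renormalization step. Let $G=\{0,\dots,n-1\}^2$ index an $n\times n$ array of equal blocks.

\begin{lemma}\label{Lren}
Let $\Gamma$ be a random subset of $G$ with $c_x:=\mathbb P(x\in\Gamma)\in(0,1/8]$ for all $x$. Let $1<\tilde q<q<\bar q$ with $q-\tilde q\le1$. Let $B$ be a $(\delta,q)$-hidden law on one block, with $\delta\le1$. Then there are white laws $V_x$ such that
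\[
\tilde B=\E\Bigl[\,\bigotimes_{x\in\Gamma}B\otimes\bigotimes_{x\notin\Gamma}V_x\Bigr]
\]
is $(\tilde\delta,\tilde q)$-hidden, where, for some $C=C(n,p)$,
\[
\tilde\delta=16^{\bar q}\,\delta\sum_{x\in G}c_x^q+C(q-\tilde q)^{-C}\delta^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a new reference law.} Put $u_i=W_i-W$, $\pi_i=(2i+2)^{-2}$ and $U=W+\sum_i\pi_iu_i$. Since $\sum\pi_i<1/2$,
\begin{equation}\label{room}
U+\sum_it_iu_i\ \text{ is white if }\ t_i\ge-\pi_i\text{ for all }i\ \text{ and }\ \sum_i t_i\le1/2 .
\end{equation}
Indeed, such a measure is a convex combination of $W,W_0,W_1,\dots$. Also $B=U-\sum_i\beta_iu_i$, where $\beta_i=2^i+\pi_i\le2^{i+1}$.

Let $\tilde W=\bigotimes_{x\in G}U$ and $g=n^2$. For $F\subset G$ and $\ii=(i(x))_{x\in F}$, write $|\ii|=\sum_{x\in F}i(x)$ and
\[
u_{F,\ii}=\bigotimes_{x\in F}u_{i(x)}\otimes\bigotimes_{x\notin F}U,\qquad\text{so that}\qquad\|u_{F,\ii}\|\le\delta^{|F|}2^{-q|\ii|}.
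\]
As $q>1$, all the series below converge absolutely.
\smallskip

\emph{Step 2: compensation on the white blocks.} Define the integer $i_x\ge0$ by $1/16<c_x2^{i_x}\le1/8$, and set
\[
V_x=U+\frac{c_x}{1-c_x}\sum_{i<i_x}\beta_iu_i .
\]
The coefficients here sum to at most $2/7$, so $V_x$ is white by (\ref{room}). Given $\Gamma$, block $x$ has law $U+\sum_iz_{x,i}u_i$, where the random coefficients satisfy
\[
|z_{x,i}|\le2^{i+1},\qquad\E z_{x,i}=-c_x\beta_i\one\{i\ge i_x\}.
\]
Expanding the product, we obtain
\begin{equation}\label{exp1}
\tilde B=\tilde W-\sum_{k\ge0}\sum_xc_x\beta_{i_x+k}\,u_{\{x\},i_x+k}+\sum_{|F|\ge2}\sum_{\ii}\E\Bigl[\prod_{x\in F}z_{x,i(x)}\Bigr]u_{F,\ii}.
\end{equation}

\emph{Step 3: the first-order terms.} Put $t_{x,k}=2^{1-k}c_x\beta_{i_x+k}\in(0,1/2]$. By (\ref{room}), the law $P_k=\bigotimes_x(U+t_{x,k}u_{i_x+k})$ is white. Changing one factor at a time gives
\begin{equation}\label{Pk}
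\|P_k-\tilde W\|\le\sum_x\delta\,2^{-q(i_x+k)}\le16^{\bar q}\,\delta\,2^{-qk}\sum_xc_x^q .
\end{equation}
The first-order part of $2^{k-1}(P_k-\tilde W)$ is $\sum_xc_x\beta_{i_x+k}u_{\{x\},i_x+k}$. Its other terms are multiples of $u_{F,\ii}$ with $|F|\ge2$ and $i(x)=i_x+k$, and their coefficients are at most $2^k\le2^{|\ii|}$. Each pair $(F,\ii)$ arises from at most one $k$. So (\ref{exp1}) becomes
\begin{equation}\label{exp2}
\tilde B=\tilde W-\sum_{k\ge0}2^{k-1}(P_k-\tilde W)-\sum_{d\ge0}R_d,\qquad
R_d=\sum_{|F|\ge2,\ |\ii|=d}\alpha_{F,\ii}\,u_{F,\ii},
\end{equation}
with $|\alpha_{F,\ii}|\le2^{g+1+|\ii|}$.
\smallskip

\emph{Step 4: the higher-order terms.} Fix $(F,\ii)$, and put $\pi_\ii=\prod_{x\in F}\pi_{i(x)}$. Let $(\xi_x)_{x\in F}$ be uniform random signs, conditioned to have a prescribed product $\pm1$. The product over any nonempty proper subset of $F$ has mean zero. Hence
\begin{equation}\label{signs}
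\tilde W\pm\pi_\ii\,u_{F,\ii}=\E\Bigl[\,\bigotimes_{x\in F}\bigl(U+\xi_x\pi_{i(x)}u_{i(x)}\bigr)\otimes\bigotimes_{x\notin F}U\Bigr].
\end{equation}
By (\ref{room}), this law is white for both signs.

The sum $R_d$ has at most $(d+2)^g$ terms, and each has $\pi_\ii\ge(d+2)^{-4g}$. Therefore
\[
\sum_{|F|\ge2,\ |\ii|=d}\frac{|\alpha_{F,\ii}|}{\pi_\ii}\le2^{d-1}(d+2)^{8g}\le2^{k(d)-1},\qquad k(d):=d+\lceil8g\log_2(d+2)\rceil .
\]
It follows that $P'_{k(d)}:=\tilde W+2^{1-k(d)}R_d$ is a convex combination of $\tilde W$ and the laws (\ref{signs}). So it is white, and
\begin{equation}\label{Pk2}
\|P'_{k(d)}-\tilde W\|\le\delta^22^{-qd}\le C(q-\tilde q)^{-C}\delta^2\,2^{-\tilde qk(d)} .
\end{equation}
The last inequality holds because $2^{\tilde qk(d)-qd}\le2^{\bar q}(d+2)^{8g\bar q}\,2^{-(q-\tilde q)d}$.

The map $d\mapsto k(d)$ is strictly increasing. For $k$ outside its range put $P'_k=\tilde W$. The laws $\tilde W_k=(P_k+P'_k)/2$ are white, and (\ref{exp2}) now reads $\tilde B=\tilde W-\sum_k2^k(\tilde W_k-\tilde W)$. Together with (\ref{Pk}) and (\ref{Pk2}), this proves the lemma.
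\end{proof}

We now need a random set $\Gamma$ with small marginals whose copies in neighbouring blocks always join up. From here on, sites are adjacent when they share a side.

\begin{lemma}\label{Lpat}
Let $1\le s<2$ and $n=4^v$ with $v\ge1$. There is a random set $\Gamma\subset G$ with the following properties.
\begin{enumerate}
\item Every value of $\Gamma$ is connected and has at least $n^s$ sites.
\item Any two values of $\Gamma$, placed in horizontally or vertically neighbouring copies of $G$, have a connected union.
\item With an absolute constant $C$, we have $0<c_x\le Cn^{-1/2}+2n^{s-2}$ and, for all $q\ge1$,
\[
\sum_xc_x^q\le(C\log n)^q\,n^{\kappa(q)},\qquad\kappa(q):=\max\{1-q/2,\ 2-q(2-s)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write the integers in $[0,n)$ with $2v$ binary digits. An \emph{even set} consists of all such integers with prescribed digits in the even places. An \emph{odd set} is defined in the same way with the odd places. Every even set meets every odd set.

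Let $E$ be a set of one of the two types, with uniformly random prescribed digits. We build a \emph{comb} on the left side of $G$. For every dyadic interval $H$ of length $2^i$, $0\le i\le2v$, choose $a_H\in[0,2^i)$ and $b_H\in H$ uniformly and independently. If $H$ meets $E$, include the cross
\[
\bigl(\{a_H\}\times H\bigr)\cup\bigl([0,\min\{2^{i+1},n\})\times\{b_H\}\bigr).
\]
Each cross is connected, and its horizontal bar meets the vertical bar of the parent interval. So the comb is connected. It contains $\{0\}\times E$, from $i=0$, and a full row and a full column, from $i=2v$.

Let $\Gamma$ be the union of $\lceil n^{s-1}\rceil$ distinct uniformly chosen rows and of four combs, one on each side, obtained by reflection and transposition. Use even sets on the left and bottom sides, and odd sets on the right and top sides, always in the coordinate along the side. Properties 1 and 2 follow.

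An interval of length $2^i$ fixes $2v-i$ digits, of which at least $(2v-i-1)/2$ are prescribed in $E$. So it meets $E$ with probability at most $(2^{i+1}/n)^{1/2}$. For one comb, a site therefore lies on a cross of generation $i$ with probability at most $3(n2^i)^{-1/2}$, and this probability vanishes outside a set of at most $2n2^i$ sites. The $\ell_q$ norm of these probabilities is at most
\[
6(n2^i)^{1/q-1/2}\le6\max\{n^{1/q-1/2},n^{2/q-1}\}\le6n^{\kappa(q)/q}.
\]
The rows contribute a positive amount, at most $2n^{s-2}$, to each $c_x$. The $\ell_q$ norm of this contribution is at most $2n^{\kappa(q)/q}$. Summing over the rows, the four combs and the $2v+1$ generations gives property 3.
\end{proof}

A \emph{pattern} is a value of $\Gamma$ or the whole of $G$. Properties 1 and 2 hold for all patterns. A \emph{block of level $j$} is a square of side $n^j$. Let $\mathcal K_0$ consist of the one-pixel object. A member of $\mathcal K_{j+1}$ is obtained by choosing a pattern and putting a member of $\mathcal K_j$ into each level-$j$ block indexed by the pattern.

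\begin{lemma}\label{Lgeo}
Every $K\in\mathcal K_j$ is connected, has at least $n^{sj}$ pixels, and is $(s,\gamma)$-thick with $\gamma=n^{-4}/4$.
\end{lemma}

\begin{proof}
Properties 1 and 2 give two facts by simultaneous induction on $j$: the members of $\mathcal K_j$ are connected, and any two of them in neighbouring blocks have a connected union. The size bound follows from property 1.

For thickness, let $n^a\le R<n^{a+1}$ and $n^{b-1}<r\le n^b$, so that $R/r<n^{a-b+2}$. If $b>a$, then $\gamma(R/r)^s<1$ and there is nothing to prove. Otherwise, the level-$a$ block containing $x$ lies within distance $R$ of $x$. It contains at least $n^{s(a-b)}$ level-$b$ blocks that meet $K$. A square of side $r$ meets at most four of them, and $n^{s(a-b)}/4\ge\gamma(R/r)^s$.
\end{proof}

The last lemma uses the unknown position of the object.

\begin{lemma}\label{Lpos}
Fix $1<r\le2$. On a square of side $N^{o(1)}$, let a law $B$ have density $Z$ with respect to a white law $W$, with $\int Z^rdW\le N^{r-1}$. Place $h=N^{2-o(1)}$ disjoint copies of the square on the screen. Put $B$ on a uniformly chosen copy and, independently, $W$ on the others. The resulting law $B^*$ satisfies $\|B^*-W^{\otimes h}\|\to0$.
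\end{lemma}

\begin{proof}
Under $W^{\otimes h}$, the density of $B^*$ is the mean $\bar Z$ of $h$ independent copies of $Z$. We have $\E Z=1$ and $\E|Z-1|^r\le2N^{r-1}$. Lemma \ref{Lmom}, with $r$ in place of $p$, gives $\E|\bar Z-1|^r\le4(N/h)^{r-1}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We begin with a construction for the first two statements. Note that $\kappa(\bar q)=\max\{1-\bar q/2,\ \bar q(s-2/p)\}$.

In statement 1 we have $p<2$, so $\kappa(\bar q)<0$. In this case choose $\tau\in(\kappa(\bar q),0)$. In statement 2 we have $\kappa(\bar q)=\bar q(s-2/p)\ge0$ and $\lambda\kappa(\bar q)<\bar q$. In this case choose $\tau>\kappa(\bar q)$ with $\lambda\tau<\bar q$.

Next choose $1<q_\infty<q_0<\bar q$ with $q_0-q_\infty\le1$ and $\kappa(q_\infty)<\tau$. By Lemma \ref{Lpat}, we can fix $n$ so large that
\[
\max_xc_x\le1/8,\qquad16^{\bar q}\sum_xc_x^{q_\infty}\le n^\tau/2 .
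\]
None of these choices depends on $\sigma$ or $N$. With $c_0=c_0(p,q_0)$ from Lemma \ref{Lpix}, put
\[
q_j=q_\infty+\frac{q_0-q_\infty}{j+1},\qquad\delta_j=\frac{4\,n^{\tau j}}{c_0\sigma^{\bar q}} .
\]

Call a law on a level-$j$ block \emph{black} if it is a countable mixture of laws of $\one_K+\varepsilon$, with $K\in\mathcal K_j$ and $\varepsilon$ an independent $(p,\sigma)$-noise. For large $\sigma$, Lemma \ref{Lpix} gives a $(\delta_0,q_0)$-hidden black law of level $0$. If $B$ in Lemma \ref{Lren} is black of level $j$, then $\tilde B$ is black of level $j+1$. Also $q_j-q_{j+1}=(q_0-q_\infty)/((j+1)(j+2))$. Hence there is $C_1\ge1$, independent of $j$ and $\sigma$, with the following property. If
\begin{equation}\label{small}
C_1(j+1)^{C_1}\delta_j\le1\qquad\text{for all }j<J,
\end{equation}
then at each step $j<J$ both terms of $\tilde\delta$ are at most $\delta_{j+1}/2$. By induction, there is then a $(\delta_J,q_J)$-hidden black law $B$ of level $J$. Let $W,W_0,W_1,\dots$ be the associated white laws.
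\medskip

\noindent\emph{Part I: statement 1.} As $\tau<0$, condition (\ref{small}) holds for all $J$ at once when $\sigma$ is large. Take $J=\lfloor\log_nN\rfloor$. By Lemma \ref{Lgeo}, the objects in $\mathcal K_J$ are connected, $(s,\gamma)$-thick, and have at least $(N/n)^s$ pixels. Moreover,
\[
\|B-W\|\le\delta_J\sum_{i\ge0}2^{(1-q_\infty)i}\longrightarrow0\qquad(N\to\infty).
\]

\noindent\emph{Part II: statement 2.} Take $J=\lceil\lambda\log_n\sigma\rceil$, so that $n^J\ge\sigma^\lambda$. For $j\le J$ we have $\delta_j\le\delta_J\le C\sigma^{\lambda\tau-\bar q}$. So (\ref{small}) holds for large $\sigma$, and $\delta_J\to0$ as $\sigma\to\infty$.

Fix $r\in(1,2]$ with $r<q_\infty$. Since $W_i-W\ge-W$, the negative part of $W_i-W$ has a density $h_i\in[0,1]$ with respect to $W$, and $\int h_i^r\,dW\le\delta_J2^{-q_\infty i}$. As $0\le B\le(1+\sum_i2^ih_i)W$, Minkowski's inequality gives
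\[
\|dB/dW\|_{L^r(W)}\le1+C\delta_J^{1/r}.
\]
Let $t$ be the least power of $n$ with $t^2\ge16\log_2(2N)$. Put independent copies of $B$ on a $t\times t$ array of level-$J$ blocks. Because $G$ is a pattern, the resulting law is black, and Lemma \ref{Lgeo} applies to its objects. They meet all $t^2$ blocks. So at least $t^2/4\ge4\log_2(2N)$ squares of side $\lfloor\sigma^\lambda\rfloor$ are needed to cover any of them.

The density $Z$ of this law with respect to $W^{\otimes t^2}$ satisfies $\E Z^r\le\exp(Crt^2\delta_J^{1/r})$. Since $t^2\le32n^2\log_2N$, this is at most $N^{r-1}$ for all $N\ge2$ once $\sigma$ is large. For fixed $\sigma$ the array has side $tn^J=N^{o(1)}$, so Lemma \ref{Lpos} gives undetectability.
\medskip

\noindent\emph{Part III: statement 3.} Take the one-pixel laws $B$ and $W$ of Lemma \ref{Lpix} with $q=3/2$, and put $c=c_0(p,3/2)/2$. On a square of side $\varphi$, the density $Z$ of $B^{\otimes\varphi^2}$ with respect to $W^{\otimes\varphi^2}$ satisfies $\E Z^2\le\exp(\varphi^2/(c\sigma^{\bar q}))$. If $\varphi^2\le c\sigma^{\bar q}\log N$, then Lemma \ref{Lpos} with $r=2$ gives undetectability.

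For any $\varphi$, the risk is at least $\E\min\{Z,1\}$. By the Cauchy--Schwarz inequality,
\[
1=(\E Z)^2\le\E\min\{Z,1\}\cdot\E\max\{Z,Z^2\}\le2\,\E\min\{Z,1\}\cdot\E Z^2 .
\]
This gives the stated lower bound on the risk.
\end{proof}

\end{document}
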